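\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Price of Unknown Means in Adversarial Attacks on UCB-based Best-arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who perturbs rewards can make a UCB-based best-arm identification policy with $K$ arms return a target arm within $O(K)$ rounds [1]. The known cost guarantees for such attacks are at least linear in $K$, even when only one arm is better than the target. I determine how far this can be improved. The benchmark is the cheapest attacker who knows the instance and must finish in $T$ rounds. I prove that an attacker who does not know the means can be forced to pay $\Omega(\min\{K,\sqrt{T/\log K}\})$ times as much, however long it takes, on Gaussian instances whose target is second best. I also give an attack that finishes in $O(T)$ rounds and attains this ratio on every sub-Gaussian instance with a suboptimal target. The lower bound extends to UCB with a fixed horizon $T$. There, promoting the second-best arm can cost $\Omega(\sigma K\sqrt{\log T})$ with unknown means and only $O(\sigma\sqrt{\log T})$ with known means.
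\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $K$ arms and observes a noisy reward. In best-arm identification it must eventually stop and name the arm with the largest mean. A simple policy samples by upper confidence bounds (UCB) and stops once one arm has been pulled $\alpha$ times as often as all the others together [4][5].

An attacker who alters the rewards can mislead this policy. Pendyala [1] applied the attack of Jun et al.\ [2] to it, and showed that a target arm is returned after $O(K)$ rounds whatever the means are. No attack can succeed in fewer than $(1+\alpha)(K-1)$ rounds, so that sample complexity has the right order. The room for improvement is in the cost, which is the total size of the perturbations. The cost bound stated in [1] contains a term $\sigma K\log T$, where $\sigma$ is the noise level and $T$ is the number of rounds. The best bounds known for UCB have $\sigma K\sqrt{\log T}$ in its place [2][3].

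These bounds charge for every non-target arm. Yet UCB abandons an arm that is worse than the target without any help, provided the attacker can afford to wait. An attacker who knows the means therefore pays only for the better arms and for those that would take too long to be abandoned. An attacker who does not know the means must first find these arms. This is costly, because suppressing an arm after $n$ pulls costs about $\sqrt n$ times as much as suppressing it at once.

I determine the resulting price up to constant factors. For a deadline of order $T$, the best possible ratio between the costs with unknown and known means is
\[
\Theta\Big(\min\big\{K,\sqrt{T/\log K}\big\}\Big)
\]
(Theorem~\ref{thm:ratio}). Among instances that can be attacked with known means at cost $m\sigma\sqrt{\log K}$, the minimax cost with unknown means is
\[
\Theta\Big(\sigma\min\big\{K\sqrt{\log K},\sqrt{mT}\big\}\Big)
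\]
for $m$ between a constant and $\min\{K,T/\log K\}$ (Theorem~\ref{thm:minimax}). For example, take $m$ constant. At the sample complexity $T=\Theta(K)$ of [1], the cost can be brought down to order $\sigma\sqrt K$ and no further. For $T\ge K^2\log K$, the term $\sigma K\sqrt{\log K}$ is unavoidable even if the target is second best.

Section 2 sets up the attack model. Section 3 describes the stopping condition and states the two theorems. Section 4 proves the lower bound and the matching upper bound. Related work and conclusions are in sections 5 and 6.

\section{Attacks on the UCB learner}

The $s$-th pull of arm $i$ produces the reward $X_{i,s}$. All rewards are independent. Those of arm $i$ are identically distributed and $\sigma^2$-sub-Gaussian with mean $\mu_i$. The target is arm $K$. In round $t$ the attacker sees the pulled arm $I_t$ and its reward, and subtracts $a_t\in\mathbb R$ before the learner sees it. The cost is $\sum_t|a_t|$.

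A \emph{blind} attacker knows the learner, including $K$ and $\sigma$, and may randomize. It learns about the instance only from the rewards drawn so far. An \emph{informed} attacker also knows the reward distributions. The lower bounds allow perturbations of either sign, on any arm and in any round. The attacks I construct follow the conventions of [1][2]: they only lower rewards, never touch the target, and leave the first $K$ rounds alone.

\medskip\noindent\textbf{Notation:}
\begin{align*}
N_i(t)&:=\text{number of pulls of arm $i$ in rounds $1,\dots,t$},\\
\hat\mu_i(t)&:=\text{average of the perturbed rewards from these pulls},\\
\bar X_{i,s}&:=(X_{i,1}+\dots+X_{i,s})/s,\qquad S_{i,s}:=s(\bar X_{i,s}-\mu_i),\\
g_i&:=\mu_K-\mu_i,\qquad \Delta_i:=\max\{-g_i,0\},\\
h_i&:=\sigma^2/g_i^2\ \text{ if } g_i>0,\qquad h_i:=\infty\ \text{ otherwise},\\
L&:=\log K,\qquad b:=\sigma\sqrt L.
\end{align*}

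The learner uses the index from which [1] derives its sample complexity. It plays $I_t=t$ for $t\le K$. Afterwards it plays an arm that maximizes
\[
U_i(t):=\hat\mu_i(t-1)+3\sigma\sqrt{\frac{\log t}{N_i(t-1)}},
\]
with ties broken by a fixed rule.

Throughout, the stopping parameter $\alpha>1$ and a failure probability $\delta\in(0,1/2)$ are fixed. All constants, including those in $O(\cdot)$, depend only on $\alpha$ and $\delta$, and $K$ exceeds such a constant. By scaling, I take $\sigma=1$ in all lemmas, propositions and proofs.

Put $\eta:=1-\alpha^{-1/2}$ and define the events
\begin{align*}
E&:=\big\{|S_{i,s}|\le 2.5\sqrt{s\log(K\vee s)}\ \text{ for all } i,s\big\},\\
F_i&:=\big\{|S_{i,s}|\le \eta\sqrt{s\log(K\vee s)}\ \text{ for all } s\big\}.
\end{align*}
I use two standard consequences of Ville's inequality, which also hold for $-S_{i,s}$. For $x>0$,
\begin{equation}\label{eq:max}
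\PP\Big(\max_{s\le n}S_{i,s}\ge x\Big)\le e^{-x^2/(2n)},\qquad
\PP\big(\exists s\ge n: S_{i,s}\ge xs\big)\le e^{-nx^2/2}.
\end{equation}

\begin{lemma}\label{lem:conc}
We have $\PP(E^c)\le 3/K$ and $\PP(F_i^c)\le\theta_K$, where $\theta_K\to0$ as $K\to\infty$ and $\theta_K$ does not depend on the instance. Suppose $E$ holds, arm $i$ receives its $s$-th pull in round $t>K$, and arms $i$ and $j\ne i$ were not perturbed before round $t$. Then
\begin{equation}\label{eq:compare}
\mu_j-\mu_i+0.5\sqrt{\frac{\log t}{N_j(t)}}\le 5.5\sqrt{\frac{\log t}{s-1}}.
\end{equation}
In particular,
\begin{equation}\label{eq:counts}
s-1\le121N_j(t)\ \text{ if }\mu_j\ge\mu_i,\qquad\qquad s\le1+31h_i\log t\ \text{ if } j=K.
\end{equation}
\end{lemma}

\begin{proof}
A union bound gives $\PP(E^c)\le2K\sum_s(K\vee s)^{-3}\le3/K$. Applying \eqref{eq:max} to each block $2^k\le s<2^{k+1}$ gives
\[
\PP(F_i^c)\le\theta_K:=2\sum_{k\ge0}(K\vee2^k)^{-\eta^2/4},
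\]
which tends to $0$. On $E$, an unperturbed arm with $n$ pulls has an index that exceeds its mean by at least $0.5\sqrt{\log t/n}$ and at most $5.5\sqrt{\log t/n}$. So $U_j(t)\le U_i(t)$ implies \eqref{eq:compare}, and \eqref{eq:counts} follows.
\end{proof}

The proof of \eqref{eq:compare} uses the inequalities in $E$ only for sums that have already been observed.

All my attacks are built from one operation, which is essentially the fixed-horizon attack of [2]. Fix a horizon $M$. Suppose an unperturbed arm $i<K$ receives its $s$-th pull in round $t$, with $K<t\le M$, and let $n=N_K(t)$. To \emph{bury} the arm is to use
\[
a_t=s\Big[\bar X_{i,s}-\bar X_{K,n}+2.5\sqrt{\log M/n}+3\sqrt{\log M/s}\Big]_+ .
\]

\begin{lemma}\label{lem:bury}
Suppose $E$ holds and the target is never perturbed. Then a buried arm is not pulled again up to round $M$. If $s\le123n$, then $a_t\le123\Delta_i+150\sqrt{s\log M}$.
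\end{lemma}

\begin{proof}
After the burial, $\hat\mu_i\le\mu_K-3\sqrt{\log M/s}$. Up to round $M$ the index of arm $i$ is therefore at most $\mu_K$, while the target's index exceeds $\mu_K$. For $s\le 123n$, the event $E$ gives
\[
a_t\le s\Delta_i+(5.5+5\sqrt{s/n})\sqrt{s\log M}\le s\Delta_i+61\sqrt{s\log M}.
\]
If $n=1$, then $s\Delta_i\le123\Delta_i$. If $n\ge2$, apply \eqref{eq:compare} to the target's $n$-th pull to get $\Delta_i\le5.5\sqrt{\log M/(n-1)}$. Since $s\le246(n-1)$, this gives $s\Delta_i\le87\sqrt{s\log M}$.
\end{proof}

\section{Best-arm identification under a deadline}

The learner stops at the first round $t>K$ in which some arm $i$ satisfies
\begin{equation}\label{eq:stop}
N_i(t)\ge\alpha\sum_{j\ne i}N_j(t),
\end{equation}
and returns that arm. The attacker \emph{wins} if the learner stops and returns arm $K$. If no other arm satisfies \eqref{eq:stop} and the other arms receive at most $P$ pulls in total, then the attacker wins by round $\lceil(1+\alpha)P\rceil$.

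For a given instance, let $\OPT(T)$ be the infimum of all $x$ such that some informed attacker, with probability at least $1/2$, wins by round $T$ at cost at most $x$. Write
\[
H:=T/\log K,\qquad \rho:=\min\{K,\sqrt H\}.
\]
There are constants $c,C>0$ such that the following two theorems hold for all $K\ge C$ and $T\ge CK$. Blind attackers may depend on $T$, and in Theorem~\ref{thm:minimax} also on $m$.

\begin{theorem}\label{thm:ratio}
(a) For every blind attacker there is a Gaussian instance, with the target second best, on which the probability of ever winning at cost at most $c\rho\,\OPT(T)$ is at most $\delta$.

(b) There is a blind attacker which, on every instance with a suboptimal target, wins by round $CT$ at cost at most $C\rho\,\OPT(T)$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:minimax}
Let $C\le m\le\min\{K,H\}$ and $\Psi:=\sigma\min\{K\sqrt{\log K},\sqrt{mT}\}$.

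(a) For every blind attacker there is a Gaussian instance with $\OPT(T)\le mb$ on which the probability of ever winning at cost at most $c\Psi$ is at most $\delta$.

(b) There is a blind attacker which, on every instance with $\OPT(T)\le mb$, wins by round $CT$ at cost at most $C\Psi$ with probability at least $1-\delta$.
\end{theorem}

The strength of the benchmark matters little. The proofs of (a) use an informed attacker who is told only which arms beat the target. The proofs of (b) remain valid if the informed attacker sees all future rewards.

\subsection{What the stopping condition costs}

Call a round $\tau>K$ \emph{decisive} if $I_\tau=K$ and arm $K$ satisfies \eqref{eq:stop} at $t=\tau$. A win can only occur at the first decisive round.

At a decisive round put $n:=N_K(\tau)-1$ and $n_i:=N_i(\tau)$ for $i<K$. Let $\kappa_j$ be the cost spent so far on arm $j$. The \emph{share} of arm $i<K$ is
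\[
w_i:=\kappa_i+\frac{n_i}{n}\kappa_K .
\]

\begin{lemma}\label{lem:share}
At a decisive round, $\sum_{i<K}n_i\le n$, the total cost is at least $\sum_{i<K}w_i$, and
\begin{equation}\label{eq:share}
w_i\ge n_i(\bar X_{i,n_i}-\bar X_{K,n})+3\sqrt{n_i\log\tau}\,\big(1-\sqrt{n_i/n}\big).
\end{equation}
If $\mu_i\ge\mu_K$ and $F_i\cap F_K$ holds, then
\begin{equation}\label{eq:sqrt}
w_i\ge\eta\sqrt{n_i\log\tau}.
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from $n+1\ge\alpha\sum_in_i>\sum_in_i$. Since $U_i(\tau)\le U_K(\tau)$,
\[
\bar X_{i,n_i}-\frac{\kappa_i}{n_i}+3\sqrt{\frac{\log\tau}{n_i}}\le\bar X_{K,n}+\frac{\kappa_K}{n}+3\sqrt{\frac{\log\tau}{n}},
\]
which rearranges to \eqref{eq:share}. As $K\ge3$, we have $n+1\ge\alpha(n_i+1)$, so $n_i/n\le1/\alpha$. The second term in \eqref{eq:share} is thus at least $3\eta\sqrt{n_i\log\tau}$. Under the last hypothesis, the first term is at least $-2\eta\sqrt{n_i\log\tau}$.
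\end{proof}

The next lemma describes the instances that an informed attacker can handle cheaply.

\begin{lemma}\label{lem:structure}
Suppose $\OPT(T)\le mb$ with $m\ge1$. Then $\sum_i\Delta_i=O(mb)$, and there is a nonrandom set $G$ of non-target arms with
\[
|G|\le500m,\qquad \sum_{i<K,\ i\notin G}h_i\le64H.
\]
\end{lemma}

\begin{proof}
Since $\PP(E)>1/2$, some run in $E$ is won at a round $\tau\le T$ with cost at most $2mb$. Fix one such run and let
\[
G:=\{i<K:\ n_i>n/484\ \text{ or }\ w_i\ge b/8\}.
\]
Lemma~\ref{lem:share} gives $|G|\le484+16m\le500m$. For $i\notin G$, \eqref{eq:share} and $E$ give
\[
b/8>w_i\ge-n_ig_i+\sqrt{n_i\log\tau}\,\big(0.5-5.5\sqrt{n_i/n}\big)\ge-n_ig_i+b\sqrt{n_i}/4 .
\]
Hence $g_i>b/(8\sqrt{n_i})$, that is, $h_i<64n_i/L$. Summing over $i\notin G$ gives the bound $64H$.

In particular, $\Delta_i=0$ outside $G$. On $E$, every $\bar X_{j,s}$ is within $2.5b$ of $\mu_j$. The second term in \eqref{eq:share} is nonnegative, so $\Delta_i\le w_i+5b$. Summing over $G$ completes the proof.
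\end{proof}

\section{Cost of target arm selection with unknown means}

\subsection{The lower bound}

Let $k,r\ge1$ be integers with $kr\le K/2$. Draw a random instance with unit-variance Gaussian rewards as follows.
\begin{itemize}
\item The target has mean $0$.
\item There are $k$ fixed disjoint \emph{groups} of $r$ arms. In each group, one uniformly chosen arm is \emph{planted} and has mean $1/r$. Every other arm of the group has mean $-J^{2/3}/r$, with its own $J$ uniform on $\{1,\dots,r\}$. All these choices are independent.
\item A further $250$ arms, the \emph{guards}, have mean $-1/r$. The remaining arms have mean $-b$.
\end{itemize}
Call the instance \emph{admissible} if the $h_i$ of the non-planted group arms sum to at most $8kr^2$. The expectation of this sum is at most $kr^2\sum_jj^{-4/3}\le4kr^2$. So the instance is admissible with probability at least $1/2$.

The exponent $2/3$ serves two purposes. It exceeds $1/2$, so the learner abandons the non-planted arms quickly. It is less than $1$, so many of them resemble a planted arm at every sample size well below $r^2$.

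\begin{proposition}\label{prop:informed}
There is a constant $C_0\ge1$ such that every admissible instance has $\OPT(T)\le C_0kb$ for all $T\ge C_0(K+kr^2L)$.
\end{proposition}

\begin{proof}
Bury each planted arm at its second pull and do nothing else. Suppose $E$ holds. By Lemma~\ref{lem:bury} the cost is $O(k\sqrt{\log M})$. By \eqref{eq:counts}, the number of non-target pulls up to round $M$ is at most
\begin{equation}\label{eq:informed}
2K+31\,(8kr^2+250r^2+K/L)\log M .
\end{equation}
A planted arm has at most two pulls and cannot satisfy \eqref{eq:stop}. When any other non-target arm receives its $s$-th pull, with $s\ge2$, at least $249$ other arms are guards. By \eqref{eq:counts}, each has at least $(s-1)/121\ge s/242$ pulls. So this arm cannot satisfy \eqref{eq:stop} either.

With $M=K^4$, the attacker therefore wins by round $O(K+kr^2L)$, which is below $M$ because $kr^2\le K^2$.
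\end{proof}

For the next statement, let the learner continue forever, ignoring \eqref{eq:stop}. The case $t_0=K$ covers every win.

\begin{proposition}\label{prop:blind}
There is a constant $\varepsilon>0$ with the following property. Let $t_0\ge K$, and let $\tau$ be the first decisive round after $t_0$. For every blind attacker there is an admissible instance on which
\[
W:=\big\{\tau<\infty\text{ and the cost up to round $\tau$ is at most }\varepsilon kr\sqrt{\log t_0}\big\}
\]
has probability at most $\delta$.
\end{proposition}

\begin{proof}
Let $\PP$ include the draw of the instance, and write $v:=\sqrt{\log t_0}$. For a group $\Gamma$ define
\[
W_\Gamma:=\Big\{\tau<\infty,\ \sum_{i\in\Gamma}w_i\le2\varepsilon rv\Big\}.
\]
On $W$, at least half of the events $W_\Gamma$ occur, by Lemma~\ref{lem:share}. It suffices to show $\PP(W_\Gamma)\le\delta/4$ for each group. Indeed, then $\PP(W)\le\delta/2$, and the conditional probability of $W$ given admissibility is at most $\delta$.

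\emph{Change of measure.} Fix $\Gamma$. For $i\in\Gamma$, let $\PP_i$ be $\PP$ conditioned on arm $i$ being planted. Let $\QQ$ be the law under which $\Gamma$ has no planted arm: all $r$ of its means are independent copies of $-J^{2/3}/r$, and the other groups are drawn as before.

The laws $\PP_i$ and $\QQ$ differ only in the mean of arm $i$, which under both is independent of the other means. Consider the transcript up to round $\tau$, including the attacker's random seed. On $\{\tau<\infty\}$, its likelihood ratio is
\[
R_i:=\frac{d\QQ}{d\PP_i}=\frac1r\sum_{j=1}^r\exp\Big(-d_jS_{i,n_i}-\frac{n_id_j^2}{2}\Big),\qquad d_j:=\frac{1+j^{2/3}}{r},
\]
where $S_{i,s}$ is centered at the planted mean $1/r$. The shares and the event $W_\Gamma$ are functions of this transcript. Therefore
\begin{equation}\label{eq:change}
2\varepsilon rv\ \ge\ \EE_\QQ\Big[\one_{W_\Gamma}\sum_{i\in\Gamma}w_i\Big]=\sum_{i\in\Gamma}\EE_{\PP_i}\big[\one_{W_\Gamma}w_iR_i\big].
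\end{equation}
By \eqref{eq:sqrt}, $w_i$ is at least of order $v\sqrt{n_i}$. I now show that $R_i$ is at least of order $1/\sqrt{n_i}$, so that no choice of $n_i$ makes the product small.

\emph{Bounding the likelihood ratio.} The H\'ajek--R\'enyi inequality [9] applies to sums $S_s$ of independent centered variables of variance one. It states that $\PP(\exists s\le N:|S_s|\ge u_s)\le\sum_{s\le N}u_s^{-2}$ for any positive nondecreasing sequence $u_s$. So for $\lambda>0$, the event
\[
F_i':=\{|S_{i,s}|\le\lambda(rs)^{1/3}\text{ for all }s\le r^2\}
\]
fails under $\PP_i$ with probability at most $\lambda^{-2}r^{-2/3}\sum_{s\le r^2}s^{-2/3}\le3/\lambda^2$.

Take $\varepsilon\le\eta/2$, and work under $\PP_i$ on $W_\Gamma\cap F_i\cap F_K\cap F_i'$. By \eqref{eq:sqrt},
\[
\eta v\sqrt{n_i}\le w_i\le2\varepsilon rv,
\]
so $n_i\le r^2$. Consider the indices $j\le\lceil r/\sqrt{n_i}\rceil$. They satisfy $j\le r$ and $j\le2r/\sqrt{n_i}$, and hence $d_j\le2j^{2/3}/r\le4(rn_i)^{-1/3}$. For these indices,
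\[
d_j|S_{i,n_i}|\le4\lambda,\qquad n_id_j^2/2\le8(n_i/r^2)^{1/3}\le8 .
\]
Keeping only these terms gives $R_i\ge e^{-4\lambda-8}/\sqrt{n_i}$, so $w_iR_i\ge\eta ve^{-4\lambda-8}$.

Substituting in \eqref{eq:change} yields
\[
\PP(W_\Gamma)=\frac1r\sum_{i\in\Gamma}\PP_i(W_\Gamma)\le\frac{2\varepsilon e^{4\lambda+8}}{\eta}+\frac3{\lambda^2}+2\theta_K .
\]
Choose $\lambda=6/\sqrt\delta$, then $\varepsilon$ small and $K$ large, so that each term is at most $\delta/12$.
\end{proof}

\subsection{Two blind attacks}

Both attacks use the horizon $M=K^4$. The \emph{eager attack} buries every non-target arm at its second pull. By Lemma~\ref{lem:bury}, on $E$ it wins by round $\lceil2(1+\alpha)(K-1)\rceil$. If $\OPT(T)\le mb$ with $m\ge1$, then by Lemma~\ref{lem:structure} its cost on $E$ is
\begin{equation}\label{eq:eager}
O\Big(\sum_i\Delta_i+Kb\Big)=O\big((m+K)b\big).
\end{equation}

The \emph{patient attack} keeps a tally of the samples spent on arms that look competitive with the target. It tolerates such arms until the tally exceeds what the arms outside $G$ could explain. It knows neither $m$ nor $G$.

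Put $A:=10^5$, $B:=C_1H$ and $T_1:=\lceil C_2T\rceil$, with constants $C_1,C_2\ge1$ chosen below. Each non-target arm is \emph{open}, \emph{marked} or \emph{buried}. After round $K$ all are open, and the tally $V$ is $0$.

\emph{Phase} $\ell\ge0$ begins just after the target's $A^\ell$-th pull and ends with its $A^{\ell+1}$-th pull. Let $D_{i,\ell}$ be the average of the first $A^\ell$ rewards of arm $i$ that are still undrawn when phase $\ell$ begins, minus the same average for the target. The attack has three rules.
\begin{enumerate}
\item When an unburied arm $i<K$ receives its $s$-th pull in round $t>K$, bury it if (a) it is marked, or (b) $s\ge123N_K(t)$, or (c) $s\ge t/2$.
\item At the end of phase $\ell$, call an open arm $i$ a \emph{suspect} if it was pulled at least $A^\ell$ times in the phase and $D_{i,\ell}\ge-8A^{-\ell/2}$. Add $A^\ell$ to $V$ for each suspect. If now $V>B$, mark all suspects of this phase.
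\item After round $T_1$, mark all open arms.
\end{enumerate}
Rule 2 consults $D_{i,\ell}$ only when all the rewards involved have been observed.

\begin{proposition}\label{prop:patient}
Let $K\le T\le K^3$. On $E$, the patient attack wins by round $O(T)$ on every instance. Suppose also that $\OPT(T)\le mb$ with $m\ge1$. Then with probability at least $1-\delta$, it wins by that round at cost $O(b\sqrt{mH})$ if $m\le H$, and at cost $O(bm\sqrt H)$ if $m>H$.
\end{proposition}

\begin{proof}
\emph{Step 1: the attack wins.} By Rule 1, an unburied arm has $N_i(t)<123N_K(t)$ and $N_i(t)<t/2$ for all $t\ge K$. So every burial has $s\le123N_K(t)$ and $s\le t/2$. On $E$, Lemma~\ref{lem:bury} then shows that no non-target arm satisfies \eqref{eq:stop} up to round $M$. By Rule 3, the non-target arms receive at most $T_1+K$ pulls. The attack therefore wins by round $\lceil(1+\alpha)(T_1+K)\rceil\le M$.

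Let $s_i$ be the final number of pulls of arm $i$. By Lemmas~\ref{lem:bury} and~\ref{lem:structure}, the cost on $E$ is at most
\begin{equation}\label{eq:cost}
O(mb)+300\,b\sum_{i\text{ buried}}\sqrt{s_i}.
\end{equation}
By Cauchy--Schwarz the sum is at most $\sqrt{K(T_1+K)}=O(\sqrt{KL}\sqrt H)$. For large $K$ we have $\sqrt{KL}\le K/L\le H$, which settles the case $m>H$.

From now on $m\le H$, and $G$ is the set of Lemma~\ref{lem:structure}, so $|G|=O(H)$. Let $\ell_i$ be the last phase at whose start arm $i$ is open. Put $y_i:=\min\{A^{\ell_i},h_i\}$. On $E$, a marked arm is pulled at most once more, so
\begin{equation}\label{eq:si}
s_i\le123A^{\ell_i+1}.
\end{equation}

\emph{Step 2: errors of the test.} Given the history at the start of phase $\ell$, the variable $D_{i,\ell}+g_i$ is centered and $2A^{-\ell}$-sub-Gaussian. Say that arm $i$ is \emph{close} in phase $\ell$ if $2500A^\ell\le h_i$, or equivalently $g_i\le A^{-\ell/2}/50$. For a close arm,
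\begin{equation}\label{eq:miss}
\PP\big(D_{i,\ell}<-8A^{-\ell/2}\mid\text{history}\big)\le e^{-7.98^2/4}<\frac1{2A}.
\end{equation}
For any arm, the conditional probability of $D_{i,\ell}\ge-8A^{-\ell/2}$ is at most
\[
p_{i,\ell}:=\begin{cases}1&\text{if }A^\ell\le256h_i,\\ \exp\big(-A^\ell/(16h_i)\big)&\text{otherwise,}\end{cases}
\]
because $8A^{-\ell/2}<g_i/2$ in the second case. Comparing with integrals over the disjoint intervals $[A^\ell/2,A^\ell]$ gives, for finite $h_i$,
\begin{equation}\label{eq:false}
\sum_\ell A^\ell p_{i,\ell}\le512h_i+2\int_0^\infty e^{-x/(16h_i)}dx\le600h_i .
\end{equation}
Let $Z$ be the total contribution to $V$ of the arms outside $G$. Then $\EE Z\le600\cdot64H$. Choose $C_1$ so that $\PP(Z>B/2)\le\delta/4$.

\emph{Step 3: the arms of $G$ do not stay open for long.} I claim that the final tally $V$ satisfies
\begin{equation}\label{eq:claim}
\EE\Big[\one_E\Big(V+\sum_{i<K}y_i\Big)\Big]=O(H),
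\end{equation}
with a constant that does not depend on $C_2$. The arms outside $G$ contribute $O(H)$, by Step 2 and $y_i\le h_i$.

For $i\in G$, let $O_{i,\ell}$ be the event that phase $\ell$ begins, arm $i$ is then open, and all sums observed until then obey the inequalities in $E$. This event is determined by the history at the start of the phase. Its probability $x_{i,\ell}$ is nonincreasing in $\ell$, and is eventually zero by Rule 3.

Suppose arm $i$ is close in phase $\ell$ and $O_{i,\ell+1}$ occurs. Apply \eqref{eq:compare} to the target's pull in the last round $t$ of phase $\ell$:
\[
\frac1{\sqrt{N_i(t)}}\le\frac{2g_i}{\sqrt{\log t}}+\frac{11}{\sqrt{A^{\ell+1}-1}}\le(0.04+0.035)A^{-\ell/2}<\frac{A^{-\ell/2}}{12}.
\]
So arm $i$ ends the phase with more than $144A^\ell$ pulls. It began with fewer than $123A^\ell$, so it was pulled at least $A^\ell$ times in the phase. Since it is still open, either $D_{i,\ell}<-8A^{-\ell/2}$, or it was a suspect that Rule 2 did not mark.

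Let $q_{i,\ell}$ be the probability that arm $i$ is a suspect in phase $\ell$ and is not marked by Rule 2 in that phase. By \eqref{eq:miss},
\begin{equation}\label{eq:rec}
x_{i,\ell+1}\le\frac{x_{i,\ell}}{2A}+q_{i,\ell}\qquad\text{whenever arm $i$ is close in phase $\ell$.}
\end{equation}
Suspects go unmarked only while $V\le B$, so $\sum_{i,\ell}A^\ell q_{i,\ell}\le B$.

Let $\Lambda_i$ be the sum of $A^\ell x_{i,\ell}$ over the phases in which arm $i$ is close, and let $\Lambda:=\sum_{i\in G}\Lambda_i<\infty$. These phases form an initial segment. Multiplying \eqref{eq:rec} by $A^{\ell+1}$ and summing gives $\Lambda\le|G|+\Lambda/2+AB$. Hence $\Lambda=O(H)$.

On $E$, the inequality $\ell_i\ge\ell$ implies $O_{i,\ell}$. If $h_i=\infty$, arm $i$ is always close and contributes at most $2\Lambda_i$ to \eqref{eq:claim}. Otherwise, let $\ell'$ be the first phase in which it is not close. By monotonicity of $x_{i,\ell}$ and \eqref{eq:false}, it contributes at most
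\[
2\Lambda_i+h_ix_{i,\ell'}+\sum_{\ell\ge\ell'}A^\ell p_{i,\ell}x_{i,\ell}\le2\Lambda_i+601h_ix_{i,\ell'} .
\]
Here $h_ix_{i,\ell'}\le2500A^{\ell'}x_{i,\ell'}\le2500(1+A\Lambda_i)$. Summing over $G$ proves \eqref{eq:claim}.

\emph{Step 4: the good event.} By \eqref{eq:claim} there is a constant $C_3$, independent of $C_2$, with
\[
\PP\Big(E\cap\Big\{V+\sum_iy_i>C_3H\Big\}\Big)\le\delta/4 .
\]
The set $\mathcal S:=\{i<K:h_i\le C_3H\}$ is not random, and $\sum_{i\in\mathcal S}h_i\le H':=64H+500mC_3H$. Put $n_0:=\lceil64H'/\delta\rceil=O(mH)$ and
\[
E':=\{\bar X_{i,s}<\bar X_{K,n}\text{ for all }i\in\mathcal S\text{ and all }s,n\ge n_0\}.
\]
The second inequality in \eqref{eq:max}, with $x=g_i/2$, shows that $E'$ fails with probability at most
\[
\sum_{i\in\mathcal S}2e^{-n_0/(8h_i)}\le16H'/n_0\le\delta/4 .
\]
Take $K\ge12/\delta$. Then, with probability at least $1-\delta$, the events $E$ and $E'$ hold, $Z\le B/2$, and $V+\sum_iy_i\le C_3H$. Assume all this from now on.

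By \eqref{eq:counts}, $s_i\le1+124Lh_i$. Together with \eqref{eq:si}, this gives $s_i\le1+123ALy_i$, so $\sum_{i<K}s_i\le(1+123AC_3)T$. Choose $C_2:=(1+\alpha)(2+123AC_3)$. The learner then stops before round $T_1$, and Rule 3 is never used.

\emph{Step 5: the cost.} By \eqref{eq:cost}, it remains to show that $\sum\sqrt{s_i}=O(\sqrt{mH})$ for each kind of burial in Rule 1.

(a) Let $\ell^*$ be the first phase in which Rule 2 marks an arm. The tally then exceeds $B$, and the arms outside $G$ account for at most $B/2$ of it. Thus
\[
B/2<|G|\sum_{\ell\le\ell^*}A^\ell\le2|G|A^{\ell^*}.
\]
Each marked arm outside $G$ adds at least $A^{\ell^*}$ to $Z\le B/2$, so there are at most $2|G|$ of them. Hence at most $3|G|$ arms are ever marked. A marked arm $i$ adds $A^{\ell_i}$ to $V$. By \eqref{eq:si} and Cauchy--Schwarz,
\[
\sum_{i\text{ marked}}\sqrt{s_i}\le\sqrt{3|G|\cdot123AV}=O(\sqrt{mH}).
\]

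(b) Such a burial has $s-1>121N_K(t)$, so $\mu_i>\mu_K$ by \eqref{eq:counts}. Hence $i\in G$ and $y_i=A^{\ell_i}$. The sum is at most $\big(|G|\cdot123A\sum_iy_i\big)^{1/2}=O(\sqrt{mH})$.

(c) List the pull counts of these arms, in order of burial, as $z_1,\dots,z_p$. Each arm holds half of all pulls when it is buried, so $z_j\ge z_1+\dots+z_{j-1}$. The partial sums at least double at each step, and so
\[
\sum_j\sqrt{z_j}\le\frac{\sqrt{2z_p}}{1-2^{-1/2}}\le5\sqrt{z_p}.
\]
Let $i$ be the last of these arms, so that $z_p=s_i$. If $i\notin\mathcal S$, then $y_i\le C_3H<h_i$. In that case $A^{\ell_i}=y_i$, and $s_i=O(H)$ by \eqref{eq:si}.

If $i\in\mathcal S$, let $n$ be the target's pull count at the burial. Then $s_i-1\ge n$, so arm $i$ was selected with an exploration bonus no larger than the target's. This forces $\bar X_{i,s_i-1}\ge\bar X_{K,n}$. By $E'$ we get $n<n_0$, and $s_i\le123n=O(mH)$.
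\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
(a) Take $k=1$ and $r=\lfloor\rho/(2C_0)\rfloor$. For large $C$ we have $1\le r\le K/2$ and $C_0(K+r^2L)\le T$. By Proposition~\ref{prop:informed}, every admissible instance has $\OPT(T)\le C_0b$, and its target is second best. Proposition~\ref{prop:blind} with $t_0=K$ gives such an instance on which a win at cost at most $\varepsilon rb$ has probability at most $\delta$. Finally, $\varepsilon rb\ge c\rho\,\OPT(T)$ for small $c$.

(b) The eager attack shows that $\OPT(T)$ is finite. Some arm $i$ beats the target and $\PP(F_i\cap F_K)>1/2$, so \eqref{eq:sqrt} gives $\OPT(T)\ge\eta b$. Put $m:=\max\{1,\OPT(T)/b\}$, so that $mb\le\OPT(T)/\eta$. If $\sqrt H\ge K$, use the eager attack and \eqref{eq:eager}. Otherwise $T<K^2L\le K^3$, and Proposition~\ref{prop:patient} applies. In both cases the cost is $O(\rho mb)$, and the attack does not depend on $m$.
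\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Note that $\Psi=b\min\{K,\sqrt{mH}\}\ge mb$.

(a) Take $k=\lfloor m/(2C_0)\rfloor$ and $r=\lfloor\Psi/(mb)\rfloor$. For large $C$ both are at least $1$. Also $kr\le K/2$ and $C_0kr^2L\le T/2$. By Proposition~\ref{prop:informed}, admissible instances have $\OPT(T)\le mb$. Since $krb\ge\Psi/(8C_0)$, Proposition~\ref{prop:blind} with $t_0=K$ gives the claim.

(b) If $\sqrt{mH}\ge K$, the eager attack costs $O(Kb)$ by \eqref{eq:eager}. Otherwise $T\le K^3$, and the patient attack costs $O(b\sqrt{mH})$.
\end{proof}

\subsection{The learner without a stopping condition}

The lower bound also applies to the setting of [2][3]. There, UCB runs for $T$ rounds and the attacker wants the target to be pulled in most of them.

\begin{corollary}\label{cor:horizon}
There are constants $c,C>0$, depending only on $\delta$, such that the following holds for $K\ge C$ and $T\ge2K$. For every blind attacker there is a Gaussian instance, with the target second best, on which
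\[
\PP\Big(N_K(T)\ge2T/3\ \text{ and }\ \sum_{t\le T}|a_t|\le c\,\sigma K\sqrt{\log T}\Big)\le\delta .
\]
On the same instance, with probability at least $1-3/K$, an informed attacker achieves $N_K(T)\ge T-O(K^2\log T)$ at cost $O(\sigma\sqrt{\log T})$.
\end{corollary}

\begin{proof}
Take $\alpha=2$, $k=1$, $r=\lfloor K/2\rfloor$ and $t_0=T/2$. If $N_K(T)\ge2T/3$, the target's last pull up to round $T$ is a decisive round after $t_0$. So the first claim follows from Proposition~\ref{prop:blind}. For the second, use the attack of Proposition~\ref{prop:informed} with $M=T$, and apply \eqref{eq:informed}.
\end{proof}

\section{Related work}

Jun et al.\ [2] introduced this attack model, and stressed that the attacker does not know the means. For a known horizon $T$, their attack costs $\hat O(\sum_i\Delta_i+\sigma K\sqrt{\log T})$, where $\hat O$ hides $\log\log T$ factors. Zuo [3] obtained this bound for all horizons at once. That paper also proves a lower bound $\Omega(\Delta+\sigma\sqrt{\log T})$, stated for two arms with a remark that it generalizes. Its argument applies equally to informed attackers, so no extension of that kind can exceed $O(\sigma\sqrt{\log T})$ on the instances of Corollary~\ref{cor:horizon} when $T$ is large. The corollary is stronger on these instances by a factor of $K$. The comparison of indices in Lemma~\ref{lem:share} follows the idea of [3].

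Liu and Shroff [6] compare an oracle attack with one that estimates the means. They show that a constant attack needs bounds on the gaps, whereas the lower bound here covers all adaptive attacks. Zeng et al.\ [7] prove matching cost bounds in a different model, where bounded fake samples are injected before learning starts. I know of no earlier separation between blind and informed reward attacks on UCB that grows with $K$.

The stopping condition comes from lil'UCB [4][5]. So does the bound on ratios of pull counts in \eqref{eq:counts}, which is also used in [1]. The question of how quickly an attacker can trigger this condition was posed in [1]. Power-law gap profiles are familiar test instances for best-arm identification [4], and the ratio $R_i$ is a mixture likelihood ratio of the kind used by Robbins [8].

\section{Conclusion}

Against UCB with a pull-count stopping condition, not knowing the means raises the attack cost by a factor of $\Theta(\min\{K,\sqrt{T/\log K}\})$ in the worst case. For short deadlines, the linear dependence on $K$ in the known cost bounds can be reduced on instances that are cheap for an informed attacker. For long deadlines, suppressing every rival immediately has the optimal ratio, even if only one rival is better than the target.

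The lower bounds place no limit on the blind attacker's time. The patient attack needs a constant factor more rounds than the benchmark, and I have not determined whether this factor can be removed. I have also not optimized the dependence on $\alpha$ and $\delta$.

\section{References}
\small

[1] Pendyala, V. Sample complexity of an adversarial attack on UCB-based best-arm identification policy. arXiv preprint, September 2022.

[2] Jun, K.-S., Li, L., Ma, Y., and Zhu, X. Adversarial attacks on stochastic bandits. Advances in Neural Information Processing Systems, 2018. arXiv:1810.12188.

[3] Zuo, S. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. AISTATS, 2024. arXiv:2008.09312.

[4] Jamieson, K., Malloy, M., Nowak, R., and Bubeck, S. lil'UCB: An optimal exploration algorithm for multi-armed bandits. Conference on Learning Theory, 2014. arXiv:1312.7308.

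[5] Jamieson, K., and Nowak, R. Best-arm identification algorithms for multi-armed bandits in the fixed confidence setting. Conference on Information Sciences and Systems, 2014.

[6] Liu, F., and Shroff, N. Data poisoning attacks on stochastic bandits. International Conference on Machine Learning, 2019. arXiv:1905.06494.

[7] Zeng, Q., Poon, M., Dai, X., Zhang, Q., and Zuo, J. Beyond reward suppression: Near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000, 2026.

[8] Robbins, H. Statistical methods related to the law of the iterated logarithm. Annals of Mathematical Statistics 41 (1970), 1397--1409.

[9] H\'ajek, J., and R\'enyi, A. Generalization of an inequality of Kolmogorov. Acta Mathematica Academiae Scientiarum Hungaricae 6 (1955), 281--283.

\end{document}
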